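\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Computational Threshold of Sparse Recovery with Incoherent Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse signal $x$ from $b=Ax+z$. Minimization of the $\ell_1$-norm succeeds if the coherence of $A$ obeys $\mu<1/(2k-1)$ or if its restricted isometry constant obeys $\delta_{2k}<1/\sqrt2$, although the signal is stably determined as soon as $\delta_{2k}<1$. We determine how far efficient algorithms can go once the coherence exceeds its bound by a constant factor. For matrices with $\mu\le c/k$, where $c\ge2$ is any constant, the threshold is
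\[
\delta_{2k}=\frac{7+4\sqrt2}{17}=0.7445\ldots
\]
Below this value, a deterministic polynomial-time algorithm recovers every signal robustly. Above it, assuming the randomized Exponential Time Hypothesis, no polynomial-time algorithm recovers even noiseless binary signals. We find the threshold for every order $tk$, $t=2,3,\ldots$; as a restricted condition number, it exceeds that of $\ell_1$-norm minimization by exactly one. With no assumption on the coherence, the same value is the threshold for locating a constant fraction of the signal's energy.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing \cite{CT,Don} seeks a signal $x\in\mathbb R^n$ with at most $k$ non-zero entries from measurements
\begin{equation}\label{model}
b=Ax+z,
\end{equation}
where $A\in\mathbb R^{m\times n}$ has columns $a_1,\ldots,a_n$ of unit $\ell_2$-norm and $z$ is noise. Finding the sparsest solution of a linear system is NP-hard \cite{Nat}. The usual substitutes are the constrained and the regularized $\ell_1$-norm problems
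\begin{equation}\label{l1}
\min_x\|x\|_1\ \text{ s.t. }\ \|b-Ax\|_2\le\epsilon,
\qquad\qquad
\min_x\|x\|_1+\frac1{2\lambda}\|b-Ax\|_2^2 .
\end{equation}

One tool for analyzing \eqref{l1} is the \emph{Restricted Isometry Constant} (RIC) \cite{CT}. Let $\lambda_-(s)$ and $\lambda_+(s)$ be the minimum and maximum of $\|Ah\|_2^2$ over $s$-sparse unit vectors, and put
\[
\kappa_s=\frac{\lambda_+(s)}{\lambda_-(s)},\qquad \delta_s=\frac{\kappa_s-1}{\kappa_s+1}.
\]
Thus $\kappa_s$ is the restricted condition number, and $\delta_s$ is the RIC of the best scalar multiple of $A$. Cai and Zhang \cite{CZ} proved that constrained $\ell_1$-norm minimization recovers all $k$-sparse signals if, for some $t\ge4/3$,
\begin{equation}\label{cz}
\delta_{tk}<\gamma_t\triangleq\sqrt{1-1/t}.
\end{equation}
The constant cannot be increased \cite{DG,CZ}. Sharp thresholds for regularized problems are studied in \cite{RZ}.

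A second tool is the \emph{mutual coherence} $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. Cai, Wang and Xu \cite{CWX} proved robust recovery by the constrained problem under the sharp condition
\begin{equation}\label{coh}
\mu<\frac1{2k-1}.
\end{equation}
Wang, Zhang, Wang and Wang \cite{WZWW}, whose paper is our starting point, obtained the same condition for the regularized problem. They proposed looking for coherence-based guarantees for other convex and nonconvex models.

Neither sharpness result says where efficient recovery ends. The examples for \eqref{coh} have two sparse signals with the same measurements. The examples for \eqref{cz} have a one-dimensional kernel, so other methods solve them easily. Exhaustive search recovers every $k$-sparse signal stably whenever $\delta_{2k}<1$, and global minimizers of nonconvex models also have guarantees beyond \eqref{cz} \cite{Cha,FL}. This leaves a basic question. If an incoherent matrix violates \eqref{coh} but determines all sparse signals stably, when can they be computed?

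The earlier hardness results known to us do not answer it. The closest is due to \c{C}ivril \cite{Civ}, who showed that sparse approximation is NP-hard at any constant coherence and Unique-Games-hard at coherence $k^{-1+\epsilon}$. He noted that his reductions give no hardness for compressed sensing, and asked for barriers in terms of the RIC. Other results concern the certification of the RIC \cite{TP,Weed,DKWB} or prediction with ill-conditioned designs \cite{ZWJ,KKMR}.

For an integer $t\ge2$, define
\begin{equation}\label{star}
\kappa^*_t=\frac2{1-\gamma_t}=2t+2\sqrt{t^2-t}.
\end{equation}
Condition \eqref{cz} reads $\kappa_{tk}<\kappa_t^*-1$. Our contributions are the following.
\begin{itemize}
\item If $\mu=O(1/k)$ and $\kappa_{tk}$ is at most a constant below $\kappa^*_t$, we recover every signal robustly in polynomial time. This goes beyond the sharp range of \eqref{l1}.
\item For any constant above $\kappa_t^*$, we show that recovery needs superpolynomial time, even if $\mu\le2/k$. The only assumption is the randomized Exponential Time Hypothesis (ETH). This answers \c{C}ivril's question with a sharp constant.
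\item We deduce that $\kappa^*_t$ is also the threshold for locating part of a signal with an arbitrary matrix. We further show that $\ell_p$ minimization, $p<1$, is intractable even on incoherent matrices for which it provably succeeds.
\end{itemize}

Several ingredients come from earlier work. The algorithm uses Maurey's sampling argument \cite{Pis}, made into an enumeration as in \cite{Bar}, inside a residual iteration like that of \cite{NT}. On sparse vectors our hard matrices resemble the negatively spiked models of \cite{DKWB,KKMR}. Their sparse solutions are subspaces, the extremal sets of the discrete uncertainty principle \cite{DS}. Storing logarithmically many bits in each value of a permutation follows \cite{LMS}, and enumerating a short list of partial sums is in the spirit of \cite{ARW}.

Section \ref{pre} contains the notation and the lemmas. Section \ref{main} states and proves the main theorems, Section \ref{ext} gives two extensions, and Section \ref{con} concludes.

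\section{Notations and Preliminaries}\label{pre}

\subsection{Notations and cited results}
We write $[n]=\{1,\ldots,n\}$. The vector $h_Q$ agrees with $h$ on $Q$ and vanishes elsewhere, $\one_Q$ is the indicator of $Q$, and $h_{[k]}$ is a best $k$-term approximation of $h$. The set $\mathrm{top}_s(h)$ indexes $s$ entries of largest magnitude, or all entries if $s\ge n$. Throughout, $t\ge2$ is a fixed integer. As the columns are unit vectors, $\kappa_{tk}\le\kappa$ implies
\begin{equation}\label{eig}
1/\kappa\le\lambda_-(tk)\le\lambda_+(tk)\le\kappa .
\end{equation}
For a prime $q$, orthogonality in $\F^d$ refers to the standard dot product. A \emph{cone} is a set closed under multiplication by non-zero scalars, and $jX=X+\cdots+X$ with $j$ summands.

The \emph{randomized ETH} asserts that, for some $\epsilon>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon N})$. We use four published results.
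\begin{enumerate}
\item[(F1)] For every $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\epsilon N}$ 3-CNF formulas on the same variables with $O_\epsilon(N)$ clauses each \cite{IPZ}.
\item[(F2)] The randomized ETH implies the same assertion for formulas promised to have at most one satisfying assignment \cite{CIKP}.
\item[(F3)] A bipartite graph with $s$ vertices on each side and at least $\alpha s^2$ edges has sets $X,Y$ on opposite sides, of size at least $c_\alpha s$, such that every pair in $X\times Y$ is joined by at least $c_\alpha s^2$ walks of length three. Here $c_\alpha>0$ depends only on $\alpha$. This is the graph lemma behind the Balog--Szemer\'edi--Gowers theorem \cite[Sec.~6.4]{TV}.
\item[(F4)] If $X,Y$ are non-empty finite subsets of an abelian group and $|X+Y|\le C|Y|$, then $|4X|\le C^4|Y|$ (Pl\"unnecke's inequality \cite[Sec.~6.5]{TV}).
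\end{enumerate}

\subsection{Five key lemmas}
The first lemma drives the algorithm. It makes no assumption on the coherence.

\begin{lemma}\label{progress}
For every $1\le\kappa<\kappa_t^*$ there is an integer $K\ge t$ with the following property, where $\eta=1/K$. If $\kappa_{tk}\le\kappa$, $x$ is $k$-sparse and $\|b-Ax\|_2\le\eta\|x\|_2$, then $Q=\mathrm{top}_{Kk}(A^Tb)$ satisfies $\|x_Q\|_2\ge\eta\|x\|_2$.
\end{lemma}

\begin{IEEEproof}
Suppose that there is a counterexample for every $K$, and let $o(1)$ refer to $K\to\infty$. In a counterexample $Q\ne[n]$, so $|Q|=Kk$. Scale so that $u=x_{Q^c}$ is a unit vector. By \eqref{eig}, $\|b-Au\|_2=o(1)$.

Put $\beta=\|Au\|_2^2$. Since $\langle u,A^Tb\rangle=\beta+o(1)$ and $\|u\|_1\le\sqrt k$, some $j\notin Q$ has $\sqrt k|\langle a_j,b\rangle|\ge\beta-o(1)$. Hence so does every $j\in Q$. Change the signs of the columns in $Q$ to make these correlations positive, and set
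\[
g=\frac{\sqrt k}{|Q|}\sum_{j\in Q}a_j,\qquad \omega=\|g\|_2^2,\qquad \rho=\langle g,Au\rangle .
\]
The vector $g$ is an average of images of $k$-sparse unit vectors, so $\omega\le\kappa$. Therefore $\rho\ge\beta-o(1)$. Also $\rho^2\le\beta\omega$.

Let $\bar G$ be the average of $\langle a_i,a_j\rangle$ over distinct $i,j\in Q$, and let $D=1-\bar G\in[0,2]$. Then $\omega=D/K+k\bar G$. For $s\in\{t-1,t\}$, take a uniformly random $S\subset Q$ of size $sk$ and put $v_s=\one_S/\sqrt{sk}$. We have
\[
\mathbb E\,Av_s=\sqrt s\,g,\qquad \mathbb E\|Av_s\|_2^2=D+sk\bar G=D+s\omega+o(1).
\]
Apply the bound $\lambda_+(tk)$ to $v_t$ and the bound $\lambda_-(tk)$ to all linear combinations of the disjointly supported vectors $u$ and $v_{t-1}$, and take expectations. Divide $\beta,\rho,\omega,D$ by $\lambda_-(tk)$ and pass to a convergent subsequence. The limits satisfy
\[
D+t\omega\le\kappa,\qquad
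\begin{pmatrix}\beta-1&\sqrt{t-1}\,\rho\\ \sqrt{t-1}\,\rho&D+(t-1)\omega-1\end{pmatrix}\succeq0,
\qquad \beta\le\rho\le\sqrt{\beta\omega}.
\]
Thus $\omega\ge\beta\ge1$ and $D+(t-1)\omega\le\kappa-\beta$. The determinant gives
\[
(\beta-1)(\kappa-\beta-1)\ge(t-1)\beta^2 .
\]
Both factors must be positive, so $\kappa>2$. The inequality rearranges to $t\beta^2-\kappa\beta+\kappa-1\le0$, which forces $\kappa^2\ge4t(\kappa-1)$. The roots of the last quadratic are $2/(1+\gamma_t)<2$ and $\kappa^*_t$. Hence $\kappa\ge\kappa_t^*$, a contradiction.
\end{IEEEproof}

The other four lemmas serve the lower bound. The next one computes the restricted eigenvalues of the quadratic form that our hard matrices will imitate.

\begin{lemma}\label{form}
Let $1/t\le\beta\le1$, and let $\lambda\in(0,1)$ be the smaller root of $\lambda^2-(1+t\beta)\lambda+\beta=0$. Let $T_1,T_2$ be disjoint sets with $|T_1|+|T_2|=k$. For a $tk$-sparse vector $h$, let $s$ be the sum of its entries and $s_i$ their sum over $T_i$. Then
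\[
\lambda\|h\|_2^2\le\|h\|_2^2+\frac\beta ks^2-\frac4ks_1s_2\le(1+t\beta)\|h\|_2^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $S=\mathrm{supp}(h)$ and $n_i=|S\cap T_i|$. We claim that
\begin{equation}\label{var}
\|h\|_2^2-\frac{s^2}{tk}\ge-\frac4ks_1s_2 .
\end{equation}
If $s_1s_2\ge0$, this follows from the Cauchy--Schwarz inequality. Otherwise, with $\bar h=s/|S|$, the left side is at least
\[
\sum_{j\in S}(h_j-\bar h)^2\ge\sum_{i=1}^2n_i\Big(\frac{s_i}{n_i}-\bar h\Big)^2\ge\frac{n_1n_2}{n_1+n_2}\Big(\frac{s_1}{n_1}-\frac{s_2}{n_2}\Big)^2\ge\frac{-4s_1s_2}{n_1+n_2},
\]
and $n_1+n_2\le k$. The upper bound follows from \eqref{var} and $(\beta-1/t)s^2/k\le(t\beta-1)\|h\|_2^2$.

For the lower bound, put $a=(n_1+n_2)/k\le1$. We can write $s_1+s_2=\sqrt{ak}\,u$ and $s-s_1-s_2=\sqrt{(t-a)k}\,v$ with $u^2+v^2\le\|h\|_2^2$. Then
\[
\frac4ks_1s_2-\frac\beta ks^2\le au^2-\beta\big(\sqrt a\,u+\sqrt{t-a}\,v\big)^2 .
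\]
The form on the right has characteristic polynomial $F_a(g)=g^2-(a-t\beta)g-\beta a(t-a)$, whose smaller root is at most $0$. At $g=1-\lambda>0$ we have $F_1(g)=0$ and $\partial_aF_a(g)=-g-\beta(t-2a)<0$. So $F_a(1-\lambda)\ge0$, and the larger root is at most $1-\lambda$.
\end{IEEEproof}

We next show that subspaces account for all dense patterns of orthogonality at the critical size.

\begin{lemma}\label{inverse}
For every $\eta\in(0,1)$ there are $c_0,q_0>0$ such that the following holds for all primes $q\ge q_0$ and all $r$. Let $P,H\subset\F^{2r}\setminus\{0\}$ be cones of size at most $q^r/\eta$ with at least $\eta q^{2r}$ orthogonal pairs in $P\times H$. Then some $r$-dimensional subspace $L$ has $|P\cap L|\ge c_0q^r$ and $|H\cap L^\perp|\ge c_0q^r$.
\end{lemma}

\begin{IEEEproof}
Put $s=q^r$ and $\alpha=\eta^3/2$. Implied constants depend only on $\eta$. Note that $|H|\ge\eta^2s$. Let $f(v)$ be the fraction of $H$ orthogonal to $v$. Deleting from $P$ all $v$ with $f(v)<\alpha$ loses at most $\eta s^2/2$ pairs, so we may assume that $f\ge\alpha$ on $P$ and $|P|\ge\eta^2s/2$.

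For uniform $v\in\F^{2r}$, $f(v)$ is an average of $|H|/(q-1)$ pairwise independent indicators of mean $1/q$. Its variance is at most $1/|H|$. For $q\ge4/\alpha^2$, Chebyshev's inequality shows that $\Sigma=\{v:f(v)\ge\alpha^2/2\}$ has size $O(s)$.

Form a bipartite graph on two copies of $P$ by joining $v$ and $v'$ if at least a fraction $\alpha^2/2$ of $H$ is orthogonal to both. In that case $v-v'\in\Sigma$. By the Cauchy--Schwarz inequality the average of this fraction over all pairs is at least $\alpha^2$, so the graph has density at least $\alpha^2/2$. Take $X,Y\subset P$ from (F3). Non-zero multiples of a vertex have the same neighbors, so we may enlarge $X$ and $Y$ to cones.

A walk $x,v,v',y$ gives $x-y=(x-v)-(v'-v)+(v'-y)$. Hence each element of $X-Y=X+Y$ arises from $\Omega(s^2)$ triples in $\Sigma^3$, and $|X+Y|=O(s)$. By (F4), $|4X|\le C|X|$ for some $C=C(\eta)$.

Let $q>C+1$ and $v\in3X$. The $q-1$ sets $\xi v+X$, $\xi\in\F\setminus\{0\}$, lie in $4X$, so two of them meet. Thus a non-zero multiple of $v$ lies in $X-X=2X$, and $v\in2X$. So $3X\subset2X$, which gives $4X\subset2X$. Hence $L=2X$ is a subspace. It contains $X$, because $x=x/2+x/2$. Its size is a power of $q$ and is $\Theta(s)$, so $\dim L=r$ when $q$ is large.

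Finally, $X\times H$ contains at least $\alpha|X||H|$ orthogonal pairs. A vector outside $L^\perp$ is orthogonal to only $s/q$ elements of $L$, which is at most $\alpha|X|/2$ for large $q$. Therefore $|H\cap L^\perp|\ge\alpha|H|/2$.
\end{IEEEproof}

The next lemma is a variant of the classical description of the linear spaces on a Fermat hypersurface.

\begin{lemma}\label{fermat}
Let $q\ge5$, and let $L$ be an $R$-dimensional space of pairs $(y,w)\in\F^R\times\F^R$ on which
\begin{equation}\label{E1}
\sum_jy_j^2=\sum_iw_i^2,\qquad\sum_jy_j^3=\sum_iw_i^3 .
\end{equation}
Then $L=\{(y,w):w_i=y_{\pi(i)}\text{ for all }i\}$ for a permutation $\pi$ of $[R]$.
\end{lemma}

\begin{IEEEproof}
Let $[v,v']=\sum_{j=1}^{2R}\varepsilon_jv_jv_j'$, where $\varepsilon_j=1$ on the coordinates of $y$ and $\varepsilon_j=-1$ on those of $w$. By the first equation and its dimension, $L$ is its own orthogonal complement for this form. Polarizing the second equation gives $[v\circ v',v'']=0$ on $L$, where $\circ$ is the entrywise product. So $L$ is closed under $\circ$.

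The coordinate functions are algebra homomorphisms $L\to\F$, and distinct non-zero homomorphisms are linearly independent. Hence $L$ is spanned by the indicators of $R$ disjoint non-empty sets. The signs $\varepsilon_j$ sum to zero in $\F$ on each set, so each has at least two elements. There are only $2R$ coordinates, so each set consists of one coordinate of $y$ and one of $w$.
\end{IEEEproof}

The last lemma encodes a formula in $N$ variables by equations in only $O(N/\log N)$ unknowns.

\begin{lemma}\label{encode}
Let $\varphi$ be a 3-CNF formula with $N$ variables and at most $N\log N$ clauses, with $N$ large. Let $q$ be a prime in $[\log^6N,2\log^6N]$. In time $2^{o(N)}$ one can list $2^{o(N)}$ pairs of cones $W,W^*\subset\F^{2r}$, where $r=\Theta(N/\log N)$, each defined by homogeneous equations of degree at most three, with the following property. If $\varphi$ has exactly one satisfying assignment, then for some listed pair exactly one $r$-dimensional subspace $L$ satisfies
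\begin{equation}\label{sub}
L\subset W,\qquad L^\perp\subset W^*,
\end{equation}
and the assignment can be read off from $L$ in polynomial time.
\end{lemma}

\begin{IEEEproof}
\emph{Bundles.} Put $\ell=\lfloor\frac12\log_2N\rfloor$, $R=\lceil N/\ell\rceil$, $d=2\ell+\lceil\log_2(R+1)\rceil$ and $r=4R$. Add fewer than $\ell$ variables, forced by clauses to be false, and arrange the variables in $R$ rows of length $\ell$. Repeat literals so that every clause has exactly three. If a row has value $\alpha\in\{0,1\}^\ell$, then a given literal of that row is false exactly when a certain coordinate of $(\alpha,\one-\alpha)$ equals $1$. So each clause determines three rows $(i_1,i_2,i_3)$ and three coordinates $(c_1,c_2,c_3)$.

We form two kinds of families of triples of rows, with repetition allowed. For each $(c_1,c_2,c_3)$, one family holds the row triples of the clauses with these coordinates. For each binary position $e$, one family holds the triples $(i,i,i)$ for which digit $e$ of $i\in[R]$ is $1$. There are $O(\log^3N)$ families and $O(N\log N)$ triples. Cut each family into as few \emph{bundles} of at most $q-1$ triples as possible. This gives $O(N/\log^5N)$ bundles.

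\emph{The list.} A \emph{guess} consists of a lexicographically sorted sequence $\alpha_1,\ldots,\alpha_R\in\{0,1\}^\ell$ and a trilinear form $\Theta_E$ on $\F^d$ for each bundle $E$. The number of guesses is at most
\[
(R+1)^{2^\ell}q^{O(d^3N/\log^5N)}=2^{o(N)} .
\]
For a guess, let $\phi_j=(\alpha_j,\one-\alpha_j,\text{binary digits of }j)\in\{0,1\}^d$. Write a vector of $\F^{8R}$ as
\[
(y,w,u^1,g^1,u^2,g^2,u^3,g^3,f),\qquad y,w,g^s\in\F^R,\quad u^s\in\F^d,\quad f\in\F^{3R-3d}.
\]
Define $W^*$ by the quadratic equation in \eqref{E1}. Define $W$ by both equations in \eqref{E1} and
\begin{align}
\sum_jy_j\,(\phi_j\cdot u^s)&=\sum_iw_i\,g^s_i&&(s=1,2,3),\label{E2}\\
\sum_{(i_1,i_2,i_3)\in E}g^1_{i_1}g^2_{i_2}g^3_{i_3}&=\Theta_E(u^1,u^2,u^3)&&(\text{all bundles }E).\label{E3}
\end{align}

\emph{The subspaces.} For a permutation $\pi$, let $L_\pi$ be given by $w_i=y_{\pi(i)}$ and $g^s_i=\phi_{\pi(i)}\cdot u^s$, with $y,u^s,f$ free. It has dimension $r$ and satisfies \eqref{E1} and \eqref{E2}. Vectors of $L_\pi^\perp$ have $w_i=-y_{\pi(i)}$, so $L_\pi^\perp\subset W^*$. Equation \eqref{E3} holds on $L_\pi$ exactly when the integer tensor
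\[
\Theta_E(\pi)=\sum_{(i_1,i_2,i_3)\in E}\phi_{\pi(i_1)}\otimes\phi_{\pi(i_2)}\otimes\phi_{\pi(i_3)}
\]
equals $\Theta_E$ modulo $q$.

Conversely, let $L$ have dimension $r$ and satisfy \eqref{sub}. Let $V_0$ be the coordinate space of $(y,w)$. The projections of $L$ and $L^\perp$ to $V_0$ lie in a non-degenerate quadric, so both have dimension at most $R$. The space $L\cap V_0$ is the orthogonal complement in $V_0$ of the second projection, so it has dimension at least $R$. It therefore equals the first projection, and Lemma \ref{fermat} describes it by a permutation $\pi$. In any vector of $L$ we may now replace $(y,w)$ by an arbitrary element of $L\cap V_0$. Then \eqref{E2} forces $g_i^s=\phi_{\pi(i)}\cdot u^s$. Hence $L\subset L_\pi$, and $L=L_\pi$.

\emph{The correct guess.} Let $\alpha_1,\ldots,\alpha_R$ be the sorted rows of the unique satisfying assignment. Among the permutations for which row $i$ of that assignment is $\alpha_{\pi(i)}$, let $\pi_0$ be the one that is increasing on each set of equal rows. By the rearrangement inequality, it is the only one of them that maximizes $\sum_ii\,\pi(i)$. Take $\Theta_E=\Theta_E(\pi_0)$ modulo $q$. Then $L_{\pi_0}$ satisfies \eqref{sub}.

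Suppose that $L_\pi$ does too. All entries of the tensors lie in $[0,q-1]$, so $\Theta_E(\pi)=\Theta_E(\pi_0)$ over the integers. In a family of the first kind, the entries $(c_1,c_2,c_3)$ of these tensors add up to the number of its clauses violated by the assignment with rows $\alpha_{\pi(i)}$. This number is zero for $\pi_0$, so $\pi$ also encodes the satisfying assignment. In a family of the second kind, the diagonal entries count the $i$ for which given digits of $i$ and of $\pi(i)$ are both $1$. These counts determine $\sum_ii\,\pi(i)$. Hence $\pi=\pi_0$.
\end{IEEEproof}

\section{Main Results}\label{main}

We can now state the two sides of the threshold \eqref{star}.

\begin{theorem}\label{easy}
Fix $c>0$ and $1\le\kappa<\kappa_t^*$. There are a constant $C$ and a deterministic algorithm with the following property. Suppose that
\[
\mu\le c/k\qquad\text{and}\qquad\kappa_{tk}\le\kappa,
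\]
and let $b$ be given by \eqref{model} with arbitrary $x$ and $z$. From $A,b,k$ and an integer $J\ge1$, the algorithm computes in $J(m+n)^C$ operations a $k$-sparse vector $x^\sharp$ with
\[
\|x^\sharp-x\|_2\le2^{-J}\|x\|_2+C\Big(\|x-x_{[k]}\|_2+\frac{\|x-x_{[k]}\|_1}{\sqrt k}+\|z\|_2\Big).
\]
For rational data with $z=0$ and $x$ being $k$-sparse, $x$ is found exactly in polynomial time.
\end{theorem}

We say that a set $Q$ \emph{$\eta$-locates} a $k$-sparse signal $x$ if $|Q|\le k/\eta$ and $\|x_Q\|_2\ge\eta\|x\|_2$. Recovering $x$ is at least as hard as locating it.

\begin{theorem}\label{hard}
Fix $\kappa>\kappa_t^*$ and $\eta\in(0,1)$, and assume the randomized ETH. Consider inputs $(A,b,k)$ in which $A$ has unit columns, rational entries of $O(\log n)$ bits, $m\le\sqrt n$ rows,
\begin{equation}\label{promise}
\mu\le2/k\qquad\text{and}\qquad\kappa_{tk}\le\kappa,
\end{equation}
and $b=Ax$ for some $x\in\{0,1\}^n$ with $k$ ones. No randomized algorithm with running time
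\[
n^{o(\log\log n/\log\log\log n)}
\]
$\eta$-locates $x$ with probability at least $2/3$ on every such input. For any fixed $\epsilon>0$, the same holds with \eqref{promise} replaced by $\mu\le(1+\epsilon)/k$ and $\delta_{2k}\le7/9$.
\end{theorem}

Since $\kappa_2^*=4+2\sqrt2$, the case $t=2$ reads as follows.

\begin{corollary}
Fix $c\ge2$ and $\delta\in(0,1)$, and consider the matrices with $\mu\le c/k$ and $\delta_{2k}\le\delta$. If $\delta<(7+4\sqrt2)/17$, all $k$-sparse signals can be recovered in polynomial time. If $\delta>(7+4\sqrt2)/17$, they cannot, unless the randomized ETH fails.
\end{corollary}

\begin{remark}
For general $t$ the threshold for $\delta_{tk}$ is $(1+\gamma_t)/(3-\gamma_t)$. For $t=2,3,4$ it equals $0.7445$, $0.8319$, $0.8744$, against $0.7071$, $0.8165$, $0.8660$ in \eqref{cz}. The difference is $O(t^{-2})$, so $\ell_1$-norm minimization is close to the best efficient method. It does not reach the threshold on incoherent matrices: the counterexamples in \cite{CZ} are multiples of the projection orthogonal to a unit vector with entries $O(k^{-1/2})$, and so have coherence $O(1/k)$.
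\end{remark}

\begin{remark}
The exponent in Theorem \ref{easy} is large and grows as $\kappa$ approaches $\kappa_t^*$, so the algorithm is not meant for practical use. The boundary case $\kappa=\kappa^*_t$ is not covered by either theorem.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{easy}]
Every vector $u$ obeys $\|Au\|_2^2\le\|u\|_2^2+\mu\|u\|_1^2$. Moving $A(x-x_{[k]})$ into the noise, we may therefore assume that $x$ is $k$-sparse. Take $K,\eta$ from Lemma \ref{progress}. Let $\epsilon_0=1/(16\kappa)$, choose an integer $N_0$ with $(1-\eta^2)^{N_0}\le\epsilon_0^2$, and set
\[
K_1=1+N_0K,\quad \Gamma=\sqrt{1+cK_1},\quad \zeta=\frac{\eta\epsilon_0}{3\Gamma^2},\quad M=\big\lceil K_1(12c\kappa/\zeta)^2\big\rceil .
\]
Any $K_1k$ columns of $A$ form a matrix of norm at most $\Gamma$. Let $G=A^TA-I$.

\emph{One iteration.} We hold a $k$-sparse estimate $\hat x$, initially $0$, with residual $y=b-A\hat x$. If $y=0$ we stop. Otherwise choose $\Lambda$ between $3\sqrt{\kappa k}\|y\|_2$ and $6\sqrt{\kappa k}\|y\|_2$. Let $\mathcal V$ consist of all averages of $M$ vectors from $\{0,\pm\Lambda e_1,\ldots,\pm\Lambda e_n\}$, with repetition allowed. For every sequence $v_0,\ldots,v_{N_0}\in\mathcal V$, start from $Q_0=\mathrm{supp}(\hat x)$ and compute
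\[
\tilde h_i=(A^Ty-Gv_i)_{Q_i},\qquad Q_{i+1}=Q_i\cup\mathrm{top}_{Kk}\big(A^T(y-A\tilde h_i)\big).
\]
Each sequence gives a candidate $(\hat x+\tilde h_{N_0})_{[k]}$. The new estimate $x^+$ is the vector of smallest residual among the candidates and $\hat x$. There are at most $(2n+1)^{M(N_0+1)}$ sequences, and $|Q_i|\le K_1k$ for $i\le N_0$.

\emph{Contraction.} Let $h=x-\hat x$ and suppose that $\|z\|_2<\zeta\|h\|_2$. Since $y=Ah+z$ and $h$ is $2k$-sparse, \eqref{eig} gives $\|h\|_2/(2\sqrt\kappa)\le\|y\|_2\le2\sqrt\kappa\|h\|_2$. Hence
\[
\|h\|_1\le\Lambda\le12\kappa\sqrt k\,\|h\|_2 .
\]
Draw $\Lambda\,\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\Lambda$, and $0$ with the remaining probability. Let $v$ be the average of $M$ independent draws. For any fixed $Q$ with $|Q|\le K_1k$,
\[
\mathbb E\|(G(h-v))_Q\|_2^2\le\frac{|Q|\mu^2\Lambda^2}M\le\zeta^2\|h\|_2^2 .
\]
We can thus choose $v_0,v_1,\ldots$ successively so that $\|(G(h-v_i))_{Q_i}\|_2\le\zeta\|h\|_2$. As $A^Ty=h+Gh+A^Tz$, this sequence satisfies
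\begin{equation}\label{approx}
\|\tilde h_i-h_{Q_i}\|_2\le2\Gamma\zeta\|h\|_2,\qquad
\|y-A\tilde h_i-Ah_{Q_i^c}\|_2\le3\Gamma^2\zeta\|h\|_2=\eta\epsilon_0\|h\|_2 .
\end{equation}
The vector $h_{Q_i^c}=x_{Q_i^c}$ is $k$-sparse. As long as its norm exceeds $\epsilon_0\|h\|_2$, Lemma \ref{progress} applies to it by \eqref{approx} and gives $\|h_{Q_{i+1}^c}\|_2^2\le(1-\eta^2)\|h_{Q_i^c}\|_2^2$. Therefore $\|h_{Q_{N_0}^c}\|_2\le\epsilon_0\|h\|_2$ and $\|\tilde h_{N_0}-h\|_2\le2\epsilon_0\|h\|_2$.

Taking the best $k$-term approximation at most doubles the distance to $x$. So some candidate $x'$ has $\|x'-x\|_2\le4\epsilon_0\|h\|_2$, and
\[
\|x^+-x\|_2\le\sqrt\kappa\big(\|b-Ax'\|_2+\|z\|_2\big)\le\kappa\|x'-x\|_2+2\sqrt\kappa\|z\|_2\le\tfrac12\|h\|_2 .
\]

\emph{Conclusion.} The error is halved in every iteration until $\|h\|_2\le\|z\|_2/\zeta$. At that point the residual is $O(\|z\|_2)$. It never increases, so by \eqref{eig} all later errors are $O(\|z\|_2)$. We return the estimate after $J$ iterations.

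For rational data we take $\Lambda$ to be a power of two, so that the bit length of the iterates is polynomial in $J$ and the input size. If $z=0$, Cramer's rule shows that the entries of $x$ have polynomial bit length. After polynomially many iterations the support of the estimate therefore contains that of $x$, and one linear system gives $x$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{hard}]
Let $\varphi$ be as in Lemma \ref{encode}, with exactly one satisfying assignment. We build one input for each listed pair $(W,W^*)$, and analyze the pair that has a unique subspace $L$. Below, $o(1)$ refers to $N\to\infty$, and hence $q\to\infty$.

\emph{Step 1: a graph with one dense part.} Let $\mathcal P$ and $\mathcal H$ be the sets of projective points of $W$ and of $W^*$, regarded as the two sides of a bipartite graph. Join two points if they are orthogonal. Let $T_1\subset\mathcal P$ and $T_2\subset\mathcal H$ be the points of $L$ and of $L^\perp$, and put
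\[
k=|T_1|+|T_2|=2\,\frac{q^r-1}{q-1},\qquad\theta=q^{r-1}=(1+o(1))\frac k2 .
\]
All pairs in $T_1\times T_2$ are edges. We call the other edges \emph{stray}, and claim that for every fixed $K$,
\begin{equation}\label{stray}
\text{any $P\subset\mathcal P$ and $H\subset\mathcal H$ of size at most $Kk$ span $o(k^2)$ stray edges.}
\end{equation}
Otherwise $(P\setminus T_1,H)$ or $(P,H\setminus T_2)$ spans $\Omega(k^2)$ edges. Apply Lemma \ref{inverse} to the corresponding cones. It gives an $r$-dimensional $L'$ such that a fraction at least $c_0$ of $L'$ lies in $W$, and likewise for $L'^\perp$ and $W^*$. Moreover $L'\ne L$, since we removed $T_1$ or $T_2$. A polynomial of degree at most three that is not identically zero on a subspace vanishes on at most a fraction $3/q$ of it. For $q>3/c_0$ it follows that $L'$ satisfies \eqref{sub}, contrary to uniqueness.

\emph{Step 2: the input.} Let $B$ be the symmetric $0/1$ orthogonality matrix on all $\nu=(q^{2r}-1)/(q-1)$ projective points. Each row has $D=(q^{2r-1}-1)/(q-1)$ ones, and two distinct rows share $D-\theta^2$ ones. Thus $B\one=D\one$, and $B^2=\theta^2I$ on $\one^\perp$. It follows that
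\[
U=\frac{B-\rho\one\one^T}\theta,\qquad\rho=\frac{D-\theta}\nu\in[0,1/q],
\]
is a symmetric orthogonal matrix with $U\one=\one$. A point outside $T_2$ is orthogonal to exactly $k/2-\theta\le k/(2q)$ points of $T_1$, and the same holds with $T_1$ and $T_2$ exchanged. So $U\one_{T_1}-\one_{T_2}$ is a constant vector. Its entries sum to zero, hence
\begin{equation}\label{fence}
U\one_{T_1}=\one_{T_2}.
\end{equation}

Let $\beta\in\{1/t,1\}$. Put $j=\lceil2\sqrt{k/\beta}\,\rceil$, $\sigma=(j^2-1)/(j^2+1)$ and $\tau=2j/(j^2+1)$. Then $\sigma^2+\tau^2=1$ and $\tau^2=(\beta+o(1))/k$. With subscripts selecting columns, define
\[
A_0=\begin{pmatrix}\sigma U_{\mathcal P}&-\sigma I_{\mathcal H}\\ \tau\one^T&\tau\one^T\end{pmatrix},\qquad b_0=\begin{pmatrix}0\\ \tau k\end{pmatrix}.
\]
These can be written down without knowing $L$. The columns are unit vectors, and \eqref{fence} gives $A_0x=b_0$ for $x=\one_{T_1\cup T_2}$.

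\emph{Step 3: coherence and restricted eigenvalues.} Two columns on the same side have inner product $\tau^2$. For columns on opposite sides it is $\tau^2$ minus $\sigma^2$ times an entry of $U$. This is $(\beta-2+o(1))/k$ on edges and $(\beta+o(1))/k$ on non-edges. Hence $\mu=(2-\beta+o(1))/k$.

Let $h$ be $tk$-sparse, and regard its two parts $h_{\mathcal P},h_{\mathcal H}$ as vectors in $\mathbb R^\nu$. In the notation of Lemma \ref{form},
\[
\|A_0h\|_2^2=\sigma^2\big(\|h\|_2^2-2h_{\mathcal H}^TUh_{\mathcal P}\big)+\tau^2s^2 .
\]
The block $T_1\times T_2$ contributes $s_1s_2/\theta$ to $h_{\mathcal H}^TUh_{\mathcal P}$. By \eqref{stray}, the matrix of stray edges on the support of $h$ has Frobenius norm $o(k)$, so it contributes $o(1)\|h\|_2^2$. The term $\rho\one\one^T/\theta$ contributes $O(1/q)\|h\|_2^2$. Therefore, uniformly in $h$,
\[
\|A_0h\|_2^2=\|h\|_2^2+\frac\beta ks^2-\frac4ks_1s_2+o(1)\|h\|_2^2 .
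\]
For $\beta=1/t$, Lemma \ref{form} has $\lambda=1-\gamma_t$. It gives $\kappa_{tk}\le\kappa_t^*+o(1)$, and \eqref{promise} holds for large $N$. For $\beta=1$ and $t=2$, it gives $\kappa_{2k}\le6/(3-\sqrt5)+o(1)<8$. This yields $\delta_{2k}\le7/9$ with $\mu=(1+o(1))/k$.

To obtain $m\le\sqrt n$, let $p\in[\nu,4\nu)$ be a power of four. Take DeVore's $p^2\times p^5$ matrix \cite{DeV}, whose columns are the normalized indicators of the graphs of polynomials of degree at most four over $\mathbb F_p$. Its coherence is at most $4/p=o(1/k)$, so its restricted eigenvalues of order $tk$ are $1+o(1)$. Let $A$ be its direct sum with $A_0$, and pad $b_0$ and $x$ with zeros. All the estimates persist, and the entries are rationals of $O(\log n)$ bits.

\emph{Step 4: decoding.} Suppose that $Q$ $\eta$-locates $x$. Then $Q$ contains at least $\eta^2k/2$ points of $T_1$ or of $T_2$. The two cases are symmetric and we try both, so assume the first. Let $H$ be the set of points of $\mathcal H$ with at least $\eta^2k/2$ neighbors in $Q\cap\mathcal P$. Then $T_2\subset H$. Also $|H\setminus T_2|<k/4$, for otherwise $\lceil k/4\rceil$ of these points and $Q\cap\mathcal P$ would violate \eqref{stray}. A point of $T_1$ has at least $k/2$ neighbors in $H$, and any other point of $\mathcal P$ has fewer than $k/(2q)+k/4$. This identifies $T_1$, hence $L$, hence the assignment.

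\emph{Step 5: running time.} We have $\log n=\Theta(r\log q)=\Theta(N\log\log N/\log N)$. So each input is built in time $2^{o(N)}$, and an algorithm as in the theorem runs on it in time $2^{o(N)}$. Run the algorithm with this time limit on all $2^{o(N)}$ inputs, attempt Step 4 on each output, and test the resulting assignments. This finds the solution of $\varphi$ with probability at least $2/3$, and it never accepts an unsatisfiable formula.

If a formula has at most one satisfying assignment, so does each formula produced from it by (F1). Such formulas can therefore be decided in time $O(2^{\epsilon N})$ for every $\epsilon>0$. By (F2), this contradicts the randomized ETH.
\end{IEEEproof}

\section{Extensions}\label{ext}

We give two further results. The first drops the assumption on the coherence, and the second concerns nonconvex models.

\subsection{Locating a signal with an arbitrary matrix}
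In Theorem \ref{easy}, coherence serves to estimate the signal on a set that has already been found. Finding the first such set does not require it.

\begin{theorem}\label{weak}
Fix $\kappa\ge1$. Consider all matrices with unit columns and $\kappa_{tk}\le\kappa$, and $b=Ax$ with $x$ being $k$-sparse. If $\kappa<\kappa^*_t$, then for some $\eta>0$ one can $\eta$-locate $x$ in $O(mn+n\log n)$ operations. If $\kappa>\kappa_t^*$ and the randomized ETH holds, then for no fixed $\eta>0$ can this be done in polynomial time. Without the normalization of the columns, the lower bound holds even for $m=O(k\log n)$.
\end{theorem}

\begin{remark}
For this task, sorting the entries of $A^Tb$ thus has the same threshold as the best polynomial-time algorithm.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{weak}]
The first two assertions follow from Lemma \ref{progress} and Theorem \ref{hard}. For the last, take the inputs of Theorem \ref{hard} with a constant strictly between $\kappa_t^*$ and $\kappa$. Multiply $A$ and $b$ by a random sign matrix with $O(\epsilon^{-2}\log(2/\epsilon)\,tk\log n)$ rows. With probability $1-o(1)$, a multiple of this matrix preserves norms within a factor $1\pm\epsilon$ on all spans of $tk$ columns \cite{BDDW}. For small $\epsilon$ the product then has $\kappa_{tk}\le\kappa$. The small loss in success probability is removed by repetition, since the reduction tests its answers.
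\end{IEEEproof}

\subsection{Nonconvex models}
A widely used nonconvex model is, for $0<p<1$,
\begin{equation}\label{lp}
\min_x\|x\|_p^p\quad\text{s.t.}\quad b=Ax .
\end{equation}
Its guarantees concern global minimizers, and one might hope that these are easy to find whenever a guarantee applies.

\begin{theorem}\label{nonconvex}
Fix $p\in(0,1)$ and assume the randomized ETH. No polynomial-time algorithm solves \eqref{lp}, even if $\mu\le2/k$, $b$ is the image of a $k$-sparse signal, and \eqref{lp} recovers every $k$-sparse signal from its measurements under $A$.
\end{theorem}

\begin{IEEEproof}
Choose $t$ so large that $\alpha=(4t)^{p/2}(t-1)^{p/2-1}<1$. Since $4t>\kappa_t^*$, by Theorem \ref{hard} it suffices to show that \eqref{lp} recovers all $k$-sparse signals when $\kappa_{tk}\le4t$. We use the standard argument of \cite{Cha}.

Let $x$ be $k$-sparse with support $S_0$, and let $0\ne h\in\ker A$. Split $S_0^c$ into blocks $S_1,S_2,\ldots$ of size $(t-1)k$, the last possibly smaller, in decreasing order of $|h_j|$. Then
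\[
\|h_{S_0}\|_2\le\sqrt{4t}\sum_{j\ge2}\|h_{S_j}\|_2,\qquad
\|h_{S_j}\|_2\le\big((t-1)k\big)^{1/2-1/p}\|h_{S_{j-1}}\|_p .
\]
Hence $\|h_{S_0}\|_p^p\le k^{1-p/2}\|h_{S_0}\|_2^p\le\alpha\|h_{S_0^c}\|_p^p$. In particular $h_{S_0^c}\neq0$, and $\|x+h\|_p^p\ge\|x\|_p^p+(1-\alpha)\|h_{S_0^c}\|_p^p>\|x\|_p^p$.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{con}

For matrices of coherence at most $c/k$ with $c\ge2$, uniform sparse recovery has three distinct thresholds in $\delta_{2k}$. Minimization of the $\ell_1$-norm is guaranteed up to $1/\sqrt2$. Polynomial-time recovery is possible up to $(7+4\sqrt2)/17$ and, under the randomized ETH, no further. The signals remain stably determined up to $1$.

Three questions remain open. Our hard matrices have $k\mu\ge1-o(1)$, and we do not know whether well-conditioned hard matrices exist with coherence just above the bound \eqref{coh}. For full recovery with unrestricted coherence, we have only placed the threshold between $1/\sqrt2$ and $(7+4\sqrt2)/17$. Finally, it would be useful to reach the range of Theorem \ref{easy} with a practical algorithm.

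\end{document}
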